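# Transfer Learning in Gaussian Linear Regression: The Exact Trade-off between Pretrained Model Size and Fine-tuned Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage transfer learning, the source data reach the target task only through a pretrained model. We ask what the best model of a given size can achieve in linear regression with $N$ features and proportionally many samples. Both stages may use unlimited computation, and neither sees the other's data.

For Gaussian coefficients, isotropic Gaussian designs and a noisy target, we determine the limiting optimal error for models of average description length $bN^2$, for every $b>0$. The answer is a variational formula built on the Harish-Chandra–Itzykson–Zuber integral, and generalized ridge fine-tuning attains it.

For a single noiseless source with fewer samples than features, we prove that the optimum has a simple form. Pretraining passes on an offset and one subspace, and fine-tuning needs only two penalty levels.

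We also treat a Bernoulli–Gaussian vector shared by a noiseless source and the target, when the two datasets identify it together but not separately. There we find the exact exponential rate at which the optimal error decays in $b$, as the target noise vanishes.

## 1 Introduction

Transfer learning in high-dimensional regression is usually organized in two stages. Pretraining condenses the source datasets into a model, and fine-tuning combines that model with the target dataset. Trans-Lasso (Bastani, 2021; Li et al., 2022) passes on an estimated coefficient vector. Pretraining Lasso (Craig et al., 2024) also passes on its support.

Okajima & Obuchi (2025) placed both methods in one family. Its fine-tuning stage offsets the responses by the pretrained prediction and uses two penalty levels, $\lambda$ on the pretrained support and $\lambda+\Delta\lambda$ off it. Their replica analysis describes how the amount and kind of transferred information affect the error within this family.

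Behind that analysis lies a question about all families at once: what should be passed on, and how much is a given amount of it worth? We study this question for the following class of methods.

1. **Pretraining.** From the source data, compute any summary $W$ whose average description length is at most $B$ nats.
2. **Fine-tuning.** From $W$ and the target data, compute any estimate of the target coefficients.

Unlike Okajima & Obuchi, we keep the target data out of the first stage. An unrestricted first stage that saw them could simply output the final estimate.

A coefficient vector and a support take $O(N\log N)$ nats, whereas the sufficient statistics of a source consist of order $N^2$ numbers. We therefore work at the scale $B=bN^2$, where the passage from ordinary fine-tuning to joint training takes place. We prove four results.

- **Ridge fine-tuning is optimal at every size** when the source posterior is Gaussian with bounded covariance and the target design has bounded norm. This holds up to $O(N^{-1/4})$ in error and lower-order terms in size (Theorem 1).
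- **The optimal error has an exact limit for every $b>0$** when, in addition, the posterior covariance is orthogonally invariant with a limiting spectrum and the target design is Gaussian (Theorem 2).
- **Two penalty levels suffice** when that spectrum has two values, as it does for one noiseless underdetermined source (Theorem 3). The architecture of an offset plus $(\lambda,\Delta\lambda)$ is then optimal among all methods, with a quadratic penalty and with a subspace in the role of the support.
- **For a shared Bernoulli–Gaussian vector**, we find the sharp cost of high accuracy when the source is noiseless and the target noise vanishes (Theorem 4).

For sparse coefficients we obtain this exponent and an upper bound, but not the whole curve. Our optimal pretraining maps are not claimed to be computationally efficient.

### 1.1 Related Works

Sharp asymptotics are available for particular transfer procedures. Besides the replica analysis of Okajima & Obuchi (2025), Wang et al. (2025) characterize three Lasso-based estimators, and Celentano et al. (2025) treat sequences of strongly convex programs. Manoel et al. (2017) analyze optimal sequential inference among methods that retain only coordinatewise marginals. Quadratic transfer penalties are common in continual learning (Kirkpatrick et al., 2017), and Li et al. (2025) study a trade-off between memory and error within that class.

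The closest results for unrestricted methods are memory lower bounds. Dagan et al. (2019) show that one-pass linear regression can require $\Omega(N^2)$ bits. Sharan et al. (2019) show that a memory of at most $N^2/4$ bits slows convergence. OpenAI (2026a) proves that $O(N^2)$ bits force $\Omega(N\log(1/\epsilon))$ noiseless samples. OpenAI (2026b) uses posterior replicas to bound a conditional information carried by a message by $O(H(W)/N+N)$. These bounds hold up to constant factors. To our knowledge, no exact error was known at the scale $B=bN^2$.

Several ingredients of our proofs come from elsewhere.

- Conditioning on a few extra observations to remove dependence is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). See Eldan (2020) for its Gaussian form.
- Our integration by parts follows the Stein kernel approach to normal approximation (Ledoux et al., 2015).
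- The limit of the spherical integral was predicted by Matytsin (1994) and proved by Guionnet & Zeitouni (2002). Its Legendre transform appears in Belinschi et al. (2022).
- Subspace quantization is studied by Dai et al. (2008). Theorem 3 resembles the discreteness of optimal reproduction alphabets in scalar rate–distortion theory (Rose, 1994).

## 2 Problem Setup

There are $K$ datasets

$$y^{(k)}=A^{(k)}r^{(k)}+\sigma^{(k)}w^{(k)},\qquad A^{(k)}\in\mathbb R^{M_k\times N},\quad w^{(k)}\sim\mathcal N(0,I).$$

Class $1$ is the target. We drop its index and assume $\sigma>0$. The remaining datasets form the source data $\mathcal D$.

A *transfer method* consists of three parts:

- a public random seed $\xi$, independent of everything else;
- a summary $W$, generated from $(\mathcal D,\xi)$ and possibly private randomness;
- an estimator $\hat r(W,\xi,A,y)$.

Its *size* is the entropy $H(W\mid\xi)$ in nats, which equals the optimal average code length up to one bit. Its *risk* is $N^{-1}\mathbb E\|\hat r-r\|^2$. We write $\epsilon_N(B)$ for the infimum of the risk over methods of size at most $B$. For Gaussian designs, the prediction error on a new target sample is $\sigma^2$ plus the risk.

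Our main example is the Gaussian counterpart of the common and individual support model:

$$r^{(k)}=x^{(0)}+x^{(k)},\qquad x^{(k)}\sim\mathcal N(0,\pi^{(k)}I)\ \text{ independently},\tag{1}$$

with $\pi^{(0)}>0$ and $\pi^{(0)}+\pi^{(1)}\le1$. Whatever the source designs, it has the following property.

**(G)** Given $\mathcal D$, the vector $r$ has law $\mathcal N(m,C)$ with $0\preceq C\preceq I$, and $\mathbb E\|r\|^2\le N$. The variables $A$, $w$ and $(r,\mathcal D)$ are independent.

**High-dimensional setup.** A *profile* is a bounded nondecreasing function on $(0,1)$. The profile of a vector is the step function of its sorted entries. The profile of a symmetric matrix is that of its eigenvalues. Profiles converge in $L^1$, and the set $\mathcal Q$ of profiles with values in $[0,1]$ is compact. The exact formula uses one more assumption.

**(I)** The law of $C$ is invariant under orthogonal conjugation, and its profile converges in probability to a deterministic $p$. The entries of $A$ are i.i.d. $\mathcal N(0,1/N)$, and $M/N\to\alpha\in(0,\infty)$.

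Consider model (1) with independent Gaussian designs and $M_k/N\to\alpha^{(k)}$. If the sources are noisy, then

$$C=\pi^{(1)}I+\Big(\frac{I}{\pi^{(0)}}+\sum_{k\ge2}A^{(k)\top}\big((\sigma^{(k)})^2I+\pi^{(k)}A^{(k)}A^{(k)\top}\big)^{-1}A^{(k)}\Big)^{-1},$$

and (I) follows from asymptotic freeness. For one noiseless source with $0<\alpha^{(2)}<1$,

$$C=(\pi^{(0)}+\pi^{(1)})I-\frac{(\pi^{(0)})^2}{\pi^{(0)}+\pi^{(2)}}\,P,\tag{2}$$

where $P$ projects onto the row space of $A^{(2)}$. In this case $p$ takes two values. The same holds at any noise level if the source design has uniformly random orthonormal rows.

| Notation | Description |
|---|---|
| $m,\ C$ | Posterior mean and covariance of $r$ given the source data |
| $p$ | Limiting profile of $C$ |
| $\Sigma,\ q$ | Covariance passed to the second stage, and its profile |
| $e(q)$ | Error after fine-tuning with profile $q$ |
| $R(q)$ | Cost of profile $q$, in units of $N^2$ nats |
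| $\mathcal E(b)$ | Limiting optimal error at size $bN^2$ |

## 3 Results of the Sharp Asymptotic Analysis

We call a method a *ridge method* if its summary and seed specify a vector $\hat m$ and a matrix $0\preceq\Sigma\preceq I$, and

$$\hat r=\hat m+\arg\min_x\Big\{\|y-A\hat m-Ax\|^2+\sigma^2x^\top\Sigma^{-1}x\Big\}.\tag{3}$$

If $\Sigma$ is singular, $x$ is restricted to its range. The proofs for this section are in Appendix A.

### 3.1 Overview of the argument

Given an arbitrary summary, the law of $r$ is a mixture of Gaussians. Nonlinear estimators can exploit such mixtures, so the error is not determined by a covariance. This is the main obstacle to a sharp lower bound.

We remove it by appending $o(N)$ noisy posterior samples to the summary, at a cost of $o(N^2)$ nats. After a suitable number of them, one more sample barely changes the conditional mean of $C$. The target data are less informative than such a sample. Gaussian integration by parts then shows that no estimator improves appreciably on (3).

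What remains is to describe $C$ within the budget. Orthogonal invariance turns this into a problem about spherical integrals.

### 3.2 Equations of State and Optimal Error

The reduction to ridge methods is nonasymptotic and needs no invariance.

**Theorem 1 (Optimality of ridge fine-tuning).** *Assume (G), and let $A$ have any law with $\|A\|_{\rm op}\le a$ almost surely. For every method of size $B$, there is a ridge method of size at most $B+\log(1+B)+cN^{7/4}$ whose risk is larger by at most $cN^{-1/4}$. The constant $c$ depends only on $a/\sigma$.*

The exact formula uses one function for each stage.

**Definition 1 (Cost of the first stage).** Let $X_N$ and $H_N$ be diagonal matrices of bounded norm whose profiles converge to $p$ and $h$. With $O$ a Haar orthogonal matrix, set

$$\Lambda(h)=\lim_{N\to\infty}\frac1{N^2}\log\mathbb E\exp\Big(\frac N2\operatorname{tr}H_NOX_NO^\top\Big),\qquad R(q)=\sup_h\Big\{\frac12\int_0^1hq-\Lambda(h)\Big\}.$$

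The supremum is over all profiles. Guionnet & Zeitouni (2002) proved that the limit exists and depends only on $(h,p)$.

**Definition 2 (Equation of state of the second stage).** For $q\in\mathcal Q$, let $e=e(q)\in[0,1]$ and $\tau=\tau(q)$ be the unique solution of

$$e=\int_0^1\frac{\tau q}{q+\tau},\qquad \tau=\frac{\sigma^2+e}{\alpha}.$$

**Theorem 2 (Optimal error).** *Assume (G) and (I). For every $b>0$,*

$$\lim_{N\to\infty}\epsilon_N(bN^2)=\mathcal E(b):=\sup_{\eta>0}\{\Phi(\eta)-\eta b\},\qquad \Phi(\eta):=\min_{q\in\mathcal Q}\{e(q)+\eta R(q)\}.\tag{4}$$

*The limit is approached by ridge methods in which $\hat m$ is the rounded posterior mean and the seed selects the profile of $\Sigma$ from at most two choices.*

Thus $\mathcal E$ is the lower convex envelope of $b\mapsto\min\{e(q):R(q)\le b\}$. The lower bound uses only $I(\mathcal D;W\mid\xi)\le bN^2$, so it also covers real-valued summaries that are protected by noise.

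### 3.3 Interpretation of the formula

Let $\bar p$ be the constant profile $\int p$. The value $e(\bar p)$ is the error of ordinary ridge regression centered at the posterior mean. The value $e(p)$ is the Bayes error of joint training on all the data. The curve $\mathcal E$ connects the two.

**Corollary 1.** *Assume (G) and (I). There is a constant $c$ such that $e(\bar p)-cb\le\mathcal E(b)\le e(\bar p)$, and $\mathcal E(b)\to e(p)$ as $b\to\infty$. If $p$ takes two values, on sets of measure $\omega\in(0,1)$ and $1-\omega$, then for all $b>0$,*

$$c^{-1}\exp\Big(-\frac{2b}{\omega(1-\omega)}\Big)\le\mathcal E(b)-e(p)\le c\,\exp\Big(-\frac{2b}{\omega(1-\omega)}\Big).$$

**Other coefficient laws.** In model (1), our optimal methods are linear in the responses up to rounding, and $\Sigma$ does not depend on the responses. Their limiting risk is therefore the same for every coefficient law that is independent of the designs and noise and has the first two moments of (1). Hence $\mathcal E(b)$ is the minimax error over this class. In particular, it is an upper bound for the sparse common and individual support model with randomly placed supports.

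## 4 Hyperparameters of the Optimal Method

Formula (4) allows a different penalty in each of $N$ directions. When $C$ has two eigenvalues, two penalties are clearly enough at an unlimited budget. At a finite budget the eigenspaces of $C$ can only be described approximately, and one might expect graded confidence to call for graded penalties. The next theorem shows that it does not.

**Theorem 3 (Two levels suffice).** *Assume (G) and (I), and suppose that $p$ takes exactly two values, as in (2). For every $\eta>0$, the minimum in (4) is attained by a profile with at most two values.*

*Consequently, for all $b,\delta>0$ and all large $N$, a risk of at most $\mathcal E(b)+\delta$ is attained by a method of size at most $bN^2$ that passes on $\hat m$ and one subspace $\mathcal S$, and outputs*

$$\hat r=\hat m+\arg\min_x\Big\{\|y-A\hat m-Ax\|^2+\lambda\|x\|^2+\Delta\lambda\,\|P_{\mathcal S^\perp}x\|^2\Big\}.\tag{5}$$

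*Here $\lambda>0$ and $\Delta\lambda\in[0,\infty]$, and the seed selects $(\lambda,\Delta\lambda,\dim\mathcal S)$ from at most two choices.*

The proof is in Appendix B. It shows that a certain strictly concave function is nonpositive at every level of a limiting optimal profile, and nonnegative somewhere between any two levels. Three levels are then impossible.

**The role of the assumption on $p$.** If $p$ takes more than two values, restricting (4) to two-valued profiles gives a strictly larger error for all large $b$. This follows from Corollary 1 and inequality (14) below.

**The role of the subspace.** The subspace $\mathcal S$ marks the directions that the source leaves uncertain. Like the pretrained support in the generalized Trans-Lasso, it tells the second stage where corrections should be cheap.

## 5 Application to Sparse Coefficients

Sparse coefficients violate (G), but they satisfy it once the support is given. This is enough to determine the cost of high accuracy.

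Let the source and the target share a vector $r$ with i.i.d. entries of law $(1-\pi)\delta_0+\pi\mathcal N(0,1)$, where $0<\pi\le1$. The source observes $y'=A'r$ without noise. Both designs have i.i.d. $\mathcal N(0,1/N)$ entries, with sample ratios $\alpha'$ for the source and $\alpha$ for the target. Define

$$\mathcal E^-(b)=\inf_{\sigma>0}\liminf_{N\to\infty}\epsilon_N(bN^2),\qquad \mathcal E^+(b)=\inf_{\sigma>0}\limsup_{N\to\infty}\epsilon_N(bN^2).$$

**Theorem 4 (Sparse coefficients).** *If $\max(\alpha,\alpha')<\pi<\alpha+\alpha'$, then*

$$\lim_{b\to\infty}\frac1b\log\mathcal E^{\pm}(b)=-\frac{2}{(1-\alpha')(\pi-\alpha)}.$$

The proof is in Appendix C. To leading order, error $\epsilon$ costs $\frac12(1-\alpha')(\pi-\alpha)N^2\log(1/\epsilon)$ nats. The target lacks $(\pi-\alpha)N$ equations, and each of them costs $(1-\alpha')N$ numbers.

**The value of support information.** If the support were announced to both stages, the problem would be the dense case in dimension $\pi N$. Each equation would then cost only $(\pi-\alpha')N$ numbers. Not knowing the support thus multiplies the required size by $(1-\alpha')/(\pi-\alpha')$. For $\pi<1$, this factor diverges as $\alpha'$ approaches $\pi$.

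## 6 Conclusion

For Gaussian coefficients and invariant designs, we have determined the best error that a pretrained model of each quadratic size can deliver. When the source posterior has two variance levels, an offset, a subspace and two penalties are optimal among all methods. For a shared Bernoulli–Gaussian vector and a noiseless source, we have determined the high-accuracy exponent.

Three questions remain open: the whole curve for sparse coefficients, efficient construction of the optimal summaries, and whether randomizing between two profiles is ever necessary.

## Appendix A. Detailed Derivation of the Optimal Error

We write $\langle\cdot\rangle$ for the average of a vector or the integral of a profile. Definition 2 applies to vectors through their profiles. The positive constants $c,c'$ may change from line to line.

### A.1 Preliminaries

For a matrix $H$ with $N$ columns and $0\preceq\Sigma\preceq I$, put

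$$V=(I+\Sigma H^\top H)^{-1}\Sigma,\qquad G=I-VH^\top H.$$

Then

$$0\preceq V\preceq\Sigma,\qquad G\Sigma=V,\qquad G\Sigma G^\top+VH^\top HV=V,\qquad \|G\|_{\rm op}\le1+\|H\|_{\rm op}^2.\tag{6}$$

We write $V(\Sigma,A)$ when $H=A/\sigma$. For this $H$, the estimator (3) has error $r-\hat r=G(r-\hat m)-VH^\top w$. Under (G), therefore,

$$\mathbb E\|r-\hat r\|^2=\mathbb E\operatorname{tr}V(\Sigma,A)+\mathbb E\operatorname{tr}G(C-\Sigma)G^\top+\mathbb E\|G(m-\hat m)\|^2.\tag{7}$$

We always obtain $\hat m$ by rounding $m$ to the grid $N^{-1}\mathbb Z^N$. Then $\|m-\hat m\|^2\le1/N$, and $\hat m$ has entropy $O(N\log N)$ because $\mathbb E\|m\|^2\le N$.

We use two published results.

**Channel simulation** (Li & El Gamal, 2018). Let $U,U'$ take values in Polish spaces, with mutual information $J<\infty$. One can realize $U'$ as a function of $U$ and an independent seed $\xi$, with $H(U'\mid\xi)\le J+\log(1+J)+4$.

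**Deterministic equivalent** (Rubio & Mestre, 2011). Let $A$ be as in (I), and let $0\preceq\Sigma\preceq I$ be deterministic with profile $q_\Sigma$. Then

$$N^{-1}\mathbb E\operatorname{tr}V(\Sigma,A)-e(q_\Sigma)\to0.\tag{8}$$

Since this holds along every sequence of such matrices, it holds uniformly.

We also need a variational form of $e$. Its equation can be written as

$$\frac{\alpha e}{\sigma^2+e}=\Big\langle\frac{q}{q+\tau}\Big\rangle.$$

The left side has positive derivative in $e$ and the right side is nonincreasing. So the solution is unique and depends smoothly on a vector $q$.

For $\langle\ell^2\rangle<\alpha$, define

$$d(\ell)=1-\frac{\langle\ell^2\rangle}{\alpha},\qquad F(\ell,q)=\frac{\sigma^2+\langle(1-\ell)^2q\rangle}{d(\ell)}-\sigma^2,\qquad \ell_q=\frac{q}{q+\tau(q)}.$$

Completing the square gives

$$F(\ell,q)-e(q)=\frac{\big\langle(q+\tau(q))(\ell-\ell_q)^2\big\rangle}{d(\ell)}.\tag{9}$$

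Since $\langle\ell_q^2\rangle\le\langle\ell_q\rangle=\alpha e/(\sigma^2+e)$, we have $d(\ell_q)\ge\sigma^2/(\sigma^2+1)$. The bound $e(q')\le F(\ell_q,q')$ then shows that $e$ is Lipschitz in $L^1$.

### A.2 Proof of Theorem 1

**Lemma 1.** *Assume (G), and let $W$ be conditionally independent of $r$ given $\mathcal D$. There is a variable $Y$, conditionally independent of $(r,W)$ given $\mathcal D$, with $I(\mathcal D;Y)\le cN^{7/4}$ and the following property. For $\Sigma=\mathbb E[C\mid W,Y]$ and every deterministic $A$ with $\|A\|_{\rm op}\le a$,*

$$\mathbb E\big\|r-\mathbb E[r\mid W,\,Ar+\sigma w]\big\|^2\ge\mathbb E\operatorname{tr}V(\Sigma,A)-cN^{3/4}.$$

*The constant $c$ depends only on $a/\sigma$.*

*Proof.* **Step 1: choice of $Y$.** Put $T=1+a^2/\sigma^2$ and $n=\lceil N^{3/4}\rceil$. Given $\mathcal D$, draw $r_1,r_2,\dots$ independently from $\mathcal N(m,C)$. Set $Y_j=\sqrt T\,r_j+w_j$, with independent standard Gaussian vectors $w_j$.

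The matrices $\Sigma_j=\mathbb E[C\mid W,Y_1,\dots,Y_j]$ form a martingale with $\|\Sigma_j\|_F^2\le N$. Hence some deterministic $0\le j<n$ satisfies

$$\mathbb E\|\Sigma_{j+1}-\Sigma_j\|_F^2\le N/n\le N^{1/4}.$$

Take $Y=(Y_1,\dots,Y_j)$. Conditional independence gives $I(\mathcal D;Y)\le n\,I(r_1;Y_1)\le nNT/2$.

**Step 2: a slightly stronger observation.** Fix $A$. For $0<t\le1$, let $H$ be $A/\sigma$ stacked on $\sqrt t\,I$. Let $z=Hr+\tilde w$, with $\tilde w$ standard Gaussian. This observation contains the target data.

Since $H^\top H\preceq TI$, it can be generated from $\sqrt T\,r+w_0$, with $w_0$ standard Gaussian, by a linear map and independent noise. That vector has the same joint law with $(C,W,Y)$ as $Y_{j+1}$. Jensen's inequality gives

$$\mathbb E\big\|\mathbb E[C\mid W,Y,z]-\Sigma\big\|_F^2\le N^{1/4}.\tag{10}$$

Let $\varphi$ and $\Gamma$ be the conditional mean and covariance of $r$ given $(W,Y,z)$. The standard Gaussian channel identities (Payaró & Palomar, 2009) are

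$$\frac{\partial\varphi}{\partial z}=\Gamma H^\top,\qquad \frac{d}{dt}\,\mathbb E\operatorname{tr}\Gamma=-\mathbb E\|\Gamma\|_F^2.$$

Because $0\le\mathbb E\operatorname{tr}\Gamma\le N$, some $t\le N^{-1/4}$ has $\mathbb E\|\Gamma\|_F^2\le N^{5/4}$. Fix this $t$.

**Step 3: integration by parts.** Define $V$ and $G$ from $\Sigma$ and this $H$, and put

$$u=G(r-m)-VH^\top\tilde w,\qquad \psi=\varphi-VH^\top z.$$

Then $r-\varphi=u+(Gm-\psi)$.

Given $(\mathcal D,W,Y)$, the pair $(u,z)$ is Gaussian and $u$ is centered. By (6), $\operatorname{Cov}(z,u)=H(C-\Sigma)G^\top$. Also by (6), and because $\mathbb E[C\mid W,Y]=\Sigma$, we have $\mathbb E\|u\|^2=\mathbb E\operatorname{tr}V$. Consequently,

$$\mathbb E\|r-\varphi\|^2\ge\mathbb E\operatorname{tr}V-2\,\mathbb E\,u^\top\psi.$$

The function $\psi$ and its Jacobian in $z$ are square integrable. Gaussian integration by parts gives

$$\mathbb E\,u^\top\psi=\mathbb E\operatorname{tr}\big[(\Gamma-V)H^\top H(C-\Sigma)G^\top\big].$$

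Every matrix here other than $C$ is a function of $(W,Y,z)$. We may therefore replace $C$ by $\mathbb E[C\mid W,Y,z]$. By (10) and Cauchy–Schwarz,

$$|\mathbb E\,u^\top\psi|\le T(1+T)\big(N^{5/8}+N^{1/2}\big)N^{1/8}\le cN^{3/4}.$$

Finally, $dV/dt=-V^2$, so $\operatorname{tr}V\ge\operatorname{tr}V(\Sigma,A)-N^{3/4}$. Observing $(W,Y,z)$ in place of $W$ and the target data can only lower the error, which proves the lemma. ∎

To prove Theorem 1, apply Lemma 1 to the pair $(W,\xi)$. The resulting $\Sigma$ satisfies $I(\mathcal D;\Sigma)\le B+cN^{7/4}$ and $\mathbb E[C\mid\Sigma]=\Sigma$. Send $\Sigma$ by channel simulation, together with $\hat m$. This method has the stated size. The middle term of (7) vanishes and the last term is at most $c/N$, so Lemma 1 gives the stated risk. ∎

### A.3 A finite-dimensional variational problem

For a profile $q$, let $q^N$ be the vector with entries $q((i-\frac12)/N)$. Put $X_N=\operatorname{diag}(p^N)$, and let $\mathsf P$ be the law of $X=OX_NO^\top$. For $h\in\mathbb R^N$, define the tilted law

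$$d\mathsf P_h=\exp\Big(\frac N2\sum_ih_iX_{ii}-N^2\Lambda_N(h)\Big)d\mathsf P,$$

where $\Lambda_N(h)$ normalizes it. The function $\Lambda_N$ is symmetric and is Lipschitz in the profile of $h$. By compactness, $\Lambda_N-\Lambda\to0$ uniformly over vectors with a fixed bound on $\|h\|_\infty$.

For a law $\rho$ on the orbit of $X_N$, let $q(\rho)=(\mathbb E_\rho X_{ii})_{i\le N}$, and set

$$\Phi_N(\eta)=\min_\rho\Big\{e(q(\rho))+\frac{\eta}{N^2}\mathrm{KL}(\rho\|\mathsf P)\Big\}.\tag{11}$$

The minima in (4) and (11) exist by compactness and lower semicontinuity.

**Lemma 2.**

*(a) If the profile of $q(\rho_N)$ converges to $q$, then $\liminf N^{-2}\mathrm{KL}(\rho_N\|\mathsf P)\ge R(q)$.*

*(b) If $q\in\mathcal Q$ and $R(q)<\infty$, there are laws $\rho_N$ with*

$$\|\mathbb E_{\rho_N}X-\operatorname{diag}(q^N)\|_F^2=o(N),\qquad \limsup N^{-2}\mathrm{KL}(\rho_N\|\mathsf P)\le R(q).$$

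*(c) We have $\Phi_N(\eta)\to\Phi(\eta)$. Every limit of the profiles of minimizers of (11) is a minimizer in (4).*

*Proof.* (a) Nonnegativity of $\mathrm{KL}(\rho\|\mathsf P_h)$ gives

$$N^{-2}\mathrm{KL}(\rho\|\mathsf P)\ge\tfrac12\langle h\,q(\rho)\rangle-\Lambda_N(h).$$

Apply this to the discretization of a fixed profile $h$, arranged in the same order as $q(\rho_N)$. Let $N\to\infty$ and take the supremum over $h$.

(b) Fix $\delta>0$, and let $h\in\mathbb R^N$ maximize

$$\tfrac12\langle hq^N\rangle-\Lambda_N(h)-\tfrac\delta4\langle h^2\rangle.$$

Stationarity gives $q^N-q(\mathsf P_h)=\delta h$, so $\|h\|_\infty\le1/\delta$. Comparison with $h=0$ and the rearrangement inequality give

$$\tfrac\delta4\langle h^2\rangle\le\tfrac12\langle hq^N\rangle-\Lambda_N(h)\le R(q)+o(1).$$

Hence $\langle(q^N-q(\mathsf P_h))^2\rangle\le4\delta R(q)+o(1)$. Moreover,

$$N^{-2}\mathrm{KL}(\mathsf P_h\|\mathsf P)=\tfrac12\langle hq^N\rangle-\Lambda_N(h)-\tfrac\delta2\langle h^2\rangle\le R(q)+o(1).$$

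The mean of $X$ under $\mathsf P_h$ is diagonal by sign symmetry. Now let $\delta\to0$ slowly with $N$.

(c) This follows from (a), (b), the continuity of $e$ and the compactness of $\mathcal Q$. ∎

### A.4 Proof of Theorem 2

Choose $U$ uniformly among the orthogonal matrices that diagonalize $C$ with increasing eigenvalues, and put $X=UX_NU^\top$. By (I), $X\sim\mathsf P$ and

$$\mathbb E\|C-X\|_F^2=o(N).\tag{12}$$

**Lower bound.** Take any method of size $bN^2$. Apply Lemma 1 to $(W,\xi)$ with $a=2+\sqrt\alpha$, and write $W'=(W,\xi,Y)$. Then $I(X;W')\le bN^2+o(N^2)$.

Let $q'$ be the profile of $\mathbb E[X\mid W']$. The event $\|A\|_{\rm op}\le a$ has probability tending to one. By Lemma 1, (8), (12) and the Hoffman–Wielandt inequality, the risk is at least $\mathbb E\,e(q')-o(1)$.

For each value of $W'$, rotate the conditional law of $X$ so that its mean is diagonal. This leaves its divergence from $\mathsf P$ unchanged. Using the rotated law in (11) and averaging gives

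$$\mathbb E\,e(q')+\eta N^{-2}I(X;W')\ge\Phi_N(\eta).$$

Thus $\liminf\epsilon_N(bN^2)\ge\Phi(\eta)-\eta b$ for every $\eta>0$.

**Upper bound.** Let $R(q)<\infty$, and take $\rho_N$ from Lemma 2(b). Consider the joint law of $(O,X)$ in which $O$ is Haar and $O^\top XO\sim\rho_N$ independently of $O$. Under it, $X\sim\mathsf P$ and $I(X;O)=\mathrm{KL}(\rho_N\|\mathsf P)$.

The first stage sends such an $O$ by channel simulation, together with $\hat m$. The size is at most $(R(q)+o(1))N^2$. The second stage uses (3) with $\Sigma=O\operatorname{diag}(q^N)O^\top$.

Since $\|\mathbb E[X\mid O]-\Sigma\|_F^2=o(N)$, equation (12) shows that the middle term of (7) is $o(N)$. By (8), the risk tends to $e(q)$.

The seed may choose among finitely many profiles, and both size and risk then average. Let $\mathcal E'(b)$ be the infimum of the average of $e$ over such mixtures with average cost at most $b$. Two profiles suffice, since the weights solve a linear program with one constraint besides normalization.

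The function $\mathcal E'$ is convex and nonincreasing. It is finite on $[0,\infty)$, because Jensen's inequality gives $R(\bar p)=0$. So at each $b>0$ it is continuous and has a supporting line. The supporting line gives $\mathcal E'(b)=\mathcal E(b)$, and continuity absorbs the $o(N^2)$ overhead in size. ∎

### A.5 Proof of Corollary 1

Let $R(q)<\infty$. Since $\Lambda(h)\le\frac12\langle hp\rangle$, scaling $h$ shows that $\langle h(q-p)\rangle\le0$ for every profile $h$. In particular, $\langle q\rangle=\langle p\rangle$.

**Small sizes.** Concentration on the special orthogonal group (Meckes, 2019) states that an $L$-Lipschitz function $f$ satisfies $\log\mathbb E\exp(f-\mathbb Ef)\le cL^2/N$. This gives

$$\Lambda(h)\le\tfrac12\langle h\rangle\langle p\rangle+c\langle h^2\rangle.$$

Taking $h$ proportional to $q-\bar p$ yields $R(q)\ge c'\langle(q-\bar p)^2\rangle$.

As $\ell_{\bar p}$ is constant, $F(\ell_{\bar p},q)=e(\bar p)$. By (9),

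$$e(\bar p)-e(q)\le c\langle(q-\bar p)^2\rangle\le cR(q).$$

Together with $R(\bar p)=0$, this proves the first assertion.

**Large sizes.** Put $f(v)=v/(v+\tau(q))$. The function

$$e\mapsto\frac{\alpha e}{\sigma^2+e}-\Big\langle\frac{p}{p+(\sigma^2+e)/\alpha}\Big\rangle$$

vanishes at $e(p)$, and its derivative on $[0,1]$ lies between two positive constants. Evaluating it at $e(q)$ gives, up to constant factors,

$$e(q)-e(p)\asymp\langle f(q)-f(p)\rangle.\tag{13}$$

The function $f$ is strongly concave on $[0,1]$, and $h=-f'(q)$ is a profile. Therefore

$$e(q)-e(p)\ge c\langle(q-p)^2\rangle.\tag{14}$$

Next condition $\mathsf P$ on the ball $\|X-X_N\|_F^2\le\varepsilon N$, where $0<\varepsilon\le1$. A volume bound covers the orbit by $(3/\sqrt\varepsilon)^{N^2}$ such balls, all of equal measure. By Lemma 2(a), any limiting profile $q$ of the conditioned laws has finite cost, and $\langle(q-p)^2\rangle\le\varepsilon$. With (14), this proves $\mathcal E(b)\to e(p)$.

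**Two values.** Let the values be $p_-<p_+$, and define $v(q)=\langle(q-p_-)(p_+-q)\rangle$. By Lemma 2(b), $q$ takes values in $[p_-,p_+]$. Subtracting the chord of $f$ in (13) gives $e(q)-e(p)\asymp v(q)$. For any law $\rho$ on the orbit,

$$Nv(q(\rho))=\mathbb E_\rho\|X-\operatorname{diag}q(\rho)\|_F^2.$$

The orbit is a Grassmannian of dimension $D\sim\omega(1-\omega)N^2$. By the covering estimates of Szarek (1982), a Frobenius ball of squared radius $\varepsilon N\le N$, centered on the orbit, has measure between $(\varepsilon/c)^{D/2}$ and $(c\varepsilon)^{D/2}$.

The conditioned laws above therefore give a profile with $v(q)\le\varepsilon$ and $R(q)\le\frac12\omega(1-\omega)\log(c/\varepsilon)$. This proves the upper bound.

For the lower bound, let $\zeta=N^{-1}\|X-\operatorname{diag}q(\rho)\|_F^2$. Doubling the radius gives $\mathsf P(\zeta\le\varepsilon)\le(c\varepsilon)^{D/2}$, so $\mathbb E_{\mathsf P}(c\zeta)^{1-D/2}\le D/2$. The entropy inequality and Jensen's inequality give

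$$\mathrm{KL}(\rho\|\mathsf P)\ge\Big(\frac D2-1\Big)\log\frac1{c\,v(q(\rho))}-\log\frac D2.$$

By Lemma 2(b), $v(q)\ge c^{-1}\exp\big(-2R(q)/(\omega(1-\omega))\big)$. This bound is convex in $R(q)$, so it also holds for mixtures. ∎

## Appendix B. Proof of Theorem 3

Fix $\eta>0$, and let $p_-<p_+$ be the two values of $p$. Let $\rho$ minimize (11), and write $q=q(\rho)$, $\tau=\tau(q)$ and $\ell=\ell_q$. By Lemma 2(c), it suffices to show that every limit of the empirical distribution of the $q_i$ has at most two support points.

**Step 1: the minimizer is a tilted law.** By (9), $\rho$ also minimizes

$$\rho'\mapsto F(\ell,q(\rho'))+\eta N^{-2}\mathrm{KL}(\rho'\|\mathsf P).$$

The first term is affine in $\rho'$. Hence $\rho=\mathsf P_h$ with $h_i=h(x_i)$, where

$$x_i=q_i+\tau,\qquad h(x)=-\frac\gamma{x^2},\qquad \gamma=\frac{2\tau^2}{\eta\,d(\ell)}.$$

The numbers $\tau$, $\gamma$ and $x_i$ stay in a fixed compact subset of $(0,\infty)$.

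Let $\rho'$ be any law of finite divergence, with $q'=q(\rho')$ and $\tau'=\tau(q')$. The Gibbs identity reads

$$F(\ell,q')+\eta N^{-2}\mathrm{KL}(\rho'\|\mathsf P)=\Phi_N(\eta)+\eta N^{-2}\mathrm{KL}(\rho'\|\rho).$$

Subtract $e(q')+\eta N^{-2}\mathrm{KL}(\rho'\|\mathsf P)\ge\Phi_N(\eta)$ and apply (9). This gives

$$\mathrm{KL}(\rho'\|\rho)\ge\frac{N\gamma}2\sum_j\frac{(q'_j-q_j\tau'/\tau)^2}{(q'_j+\tau')\,x_j^2}.\tag{15}$$

The averages $\langle q'\rangle=\langle q\rangle=N^{-1}\operatorname{tr}X_N$ are bounded away from zero. So the average of $q'_j-q_j\tau'/\tau$ controls $\tau'-\tau$, and (15) implies

$$N(\tau'-\tau)^2+\|q'-q\|^2\le\frac cN\,\mathrm{KL}(\rho'\|\rho).\tag{16}$$

**Step 2: two identities.** Consider any tilted law $\mathsf P_{\tilde h}$, and put $\tilde x_i=\mathbb EX_{ii}+\tau$.

An infinitesimal rotation in the $(i,j)$ plane changes $(X_{ii},X_{jj},X_{ij})$ at the rates $(2X_{ij},-2X_{ij},X_{jj}-X_{ii})$. Apply the invariance of $\mathsf P$ to $X_{ij}\exp(\frac N2\sum_k\tilde h_kX_{kk})$. This gives the Schwinger–Dyson identity

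$$\tilde x_i-\tilde x_j=N(\tilde h_i-\tilde h_j)\,\mathbb EX_{ij}^2.\tag{17}$$

Next, $(X-p_-I)(p_+I-X)=0$. With $g(x)=(x-\tau-p_-)(p_++\tau-x)$, the $i$th diagonal entry of this equation gives

$$g(\tilde x_i)=\operatorname{Var}(X_{ii})+\sum_{j\ne i}\mathbb EX_{ij}^2.\tag{18}$$

**Step 3: a concave function.** Define

$$k(x,y)=\frac{x^2y^2}{\gamma(x+y)}.$$

It equals $(x-y)/(h(x)-h(y))$ for $x\ne y$, and it is convex in $x>0$. By (17), $N\mathbb E_\rho X_{ij}^2=k(x_i,x_j)$ whenever $x_i\ne x_j$.

Suppose instead that $x_i=x_j$ with $i\ne j$. Then $\rho$ is invariant under orthogonal maps of the $(i,j)$ plane. A rotation by $45^\circ$ gives $\mathbb E_\rho X_{ij}^2=v/4$, where $v=\operatorname{Var}_\rho(X_{ii}-X_{jj})$.

At fixed $N$, tilt $\rho$ by $\exp(t(X_{ii}-X_{jj}))$ and let $t\to0$. By symmetry, up to $O(t^2)$, the value $q_i$ rises by $tv/2$, the value $q_j$ falls by $tv/2$, and the other coordinates and $\tau$ do not move. The divergence is $t^2v/2+O(t^3)$. Inequality (15) gives

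$$\frac v2\ge\frac{N\gamma v^2}{4x_i^3},\qquad\text{so}\qquad N\mathbb E_\rho X_{ij}^2\le\frac{x_i^3}{2\gamma}=k(x_i,x_i).$$

Tilting instead by $\exp(tX_{ii})$ and using (16) gives $\operatorname{Var}_\rho(X_{ii})\le c/N$. Therefore (18) yields

$$\frac1N\sum_{j:\,x_j\ne x_i}k(x_i,x_j)\le g(x_i)\le\frac1N\sum_jk(x_i,x_j)+\frac cN.$$

Pass to a subsequence along which $\tau$ and $\gamma$ converge and the empirical distribution of the $x_j$ converges to a measure $\nu$. Using the limiting $\tau$ and $\gamma$, define

$$\Psi(z)=g(z)-\int k(z,y)\,\nu(dy).$$

This function is strictly concave on $(0,\infty)$. Every point of $\operatorname{supp}\nu$ is a limit of points $x_i$, so the last inequalities give

$$-k(z,z)\,\nu(\{z\})\le\Psi(z)\le0\qquad\text{for }z\in\operatorname{supp}\nu.\tag{19}$$

**Step 4: moving one coordinate.** Let $z$ lie in a fixed compact subset of $(0,\infty)$. Let $\rho_{i,z}$ be the tilted law obtained from $\rho$ by replacing $h(x_i)$ with $h(z)$. Put

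$$\mu_i(z)=\mathbb E_{\rho_{i,z}}X_{ii}+\tau,$$

which is continuous in $z$.

Since $0\le X_{ii}\le1$, we have $\mathrm{KL}(\rho_{i,z}\|\rho)\le cN$. For $\rho'=\rho_{i,z}$, inequality (16) then gives

$$\|q'-q\|^2\le c,\qquad |\tau'-\tau|\le cN^{-1/2}.\tag{20}$$

Write $\mu=\mu_i(z)$. Differentiating the logarithm of the normalizing constant gives

$$\int_{x_i}^z\mu_i(t)h'(t)\,dt=(h(z)-h(x_i))\,\mu-\frac2N\mathrm{KL}(\rho_{i,z}\|\rho).$$

By (20), the $i$th term of (15) shows that

$$\frac2N\mathrm{KL}(\rho_{i,z}\|\rho)\ge\frac{\gamma(\mu-x_i)^2}{\mu x_i^2}-o(1).$$

The integral is thus at most

$$\frac{2\gamma}{x_i}-\gamma\Big(\frac\mu{z^2}+\frac1\mu\Big)+o(1)\le\frac{2\gamma}{x_i}-\frac{2\gamma}z+o(1).$$

The right side equals $\int_{x_i}^zt\,h'(t)\,dt+o(1)$. Hence, uniformly in $i$ and $z$,

$$\int_{x_i}^z\big(\mu_i(t)-t\big)h'(t)\,dt\le o(1).\tag{21}$$

**Step 5: between any two support points there is a point with $\Psi\ge0$.** Suppose that $\Psi<0$ on the open interval between two support points. By (19), every support point in this interval is an atom, so there are only countably many of them. The interval therefore contains a gap $(z',z'')$ that is disjoint from $\operatorname{supp}\nu$ and has both endpoints in it.

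For $z$ in the gap, define

$$Q_z(u)=g(u)-\int\frac{u-y}{h(z)-h(y)}\,\nu(dy).$$

This function is jointly continuous and concave in $u$, and $Q_z(z)=\Psi(z)<0$.

Let $J$ be a compact subinterval of the gap, and apply (18) to $\rho_{i,z}$ for $z\in J$. Drop the variance and the nonnegative terms whose $x_j$ lies in a small fixed neighborhood of $J$. Only $o(N)$ indices are dropped. Evaluate the remaining terms by (17) and (20). This gives

$$Q_z(\mu_i(z))\ge-o(1),\qquad\text{uniformly in $i$ and $z\in J$.}$$

Two consequences follow for large $N$.

- By continuity of $Q$, we have $|\mu_i(z)-z|\ge\delta_J>0$ for all $i$ and all $z\in J$.
- By concavity of $Q_z$, the point $z$ cannot lie between $\mu_i(z)$ and $\mu_j(z)$ for any $i,j$.

As each $\mu_i$ is continuous, $\mu_i(z)-z$ has one sign for all $i$ and all $z\in J$.

Take $J=[z'+\delta,z''-\delta]$, and choose indices with $x_i\to z'$ and $x_j\to z''$. If the sign is positive, consider the integral in (21) from $x_i$ to $z''-\delta$. The middle third of the gap contributes a positive constant that does not depend on $\delta$. The rest of $J$ contributes a nonnegative amount, and the part outside $J$ contributes $O(\delta)+o(1)$. For small $\delta$ this contradicts (21).

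If the sign is negative, the integral for index $j$, from $x_j$ down to $z'+\delta$, gives the same contradiction.

**Step 6: conclusion.** Suppose that $z_1<z_2<z_3$ lie in $\operatorname{supp}\nu$. By Step 5, $\Psi$ is nonnegative at a point on each side of $z_2$. Strict concavity gives $\Psi(z_2)>0$, contrary to (19).

So the minimum in (4) is attained by a profile with at most two values, $q_-\le q_+$. Restricting to such profiles leaves $\Phi$ unchanged, and hence also $\mathcal E$.

The construction of Section A.4 then uses $\Sigma=q_+P_{\mathcal S}+q_-P_{\mathcal S^\perp}$, and only $\mathcal S$ and $\hat m$ need to be sent. This is (5) with $\lambda=\sigma^2/q_+$ and $\lambda+\Delta\lambda=\sigma^2/q_-$. ∎

## Appendix C. Proof of Theorem 4

Fix a small $\delta>0$. In this appendix, constants may depend on $\delta,\alpha,\alpha',\pi$, but not on $\sigma$, $\varepsilon$ or $N$. The $o(\cdot)$ terms refer to $N\to\infty$ with all other parameters fixed.

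The source has $M'$ samples. A set used as a subscript selects columns, and $^+$ denotes the pseudoinverse. We use the standard fact that a matrix with i.i.d. $\mathcal N(0,1/N)$ entries and dimensions proportional to $N$ has bounded norm with high probability. If its limiting aspect ratio differs from one, its singular values are also bounded below.

### C.1 Upper bound

**The summary.** Let $P$ project onto the row space of $A'$. The source can compute $m=Pr$. Put $k=\lceil(\pi-\alpha+2\delta)N\rceil$, with $\delta$ small enough that $\pi-\alpha+2\delta<\alpha'$.

Let $Z_0$ be a $k\times N$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries. For $0<\varepsilon<1$, set

$$Z=Z_0\big(P+\sqrt\varepsilon\,(I-P)\big).$$

The entries of $Z$ have variance at most $1/N$, so its differential entropy is at most that of $Z_0$. Subtracting the conditional entropy given $A'$ yields

$$I(\mathcal D;Z)\le\tfrac12\,k(N-M')\log(1/\varepsilon).$$

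Send $Z$ by channel simulation, together with the rounded vector $\hat m$.

**The extra equations.** With high probability, $\|Z(r-\hat m)\|^2\le c\varepsilon N$ and $ZZ^\top\succeq Z_0PZ_0^\top\succeq c'I$. The row space of $Z$ is uniformly distributed and independent of $(r,A)$.

The second stage draws a $k\times N$ Gaussian matrix $Z_1$ conditioned to have this row space. Unconditionally, $Z_1$ is Gaussian and independent of $(r,A)$. With high probability, $\|Z_1(r-\hat m)\|^2\le c\varepsilon N$.

Stack $A$ on $Z_1$ to form $\tilde A$, and stack $y$ on $Z_1\hat m$ to form $\tilde y$. Then $\tilde A$ is Gaussian with $n\sim(\pi+2\delta)N$ rows. With high probability,

$$\|\tilde y-\tilde Ar\|^2\le c(\varepsilon+\sigma^2)N.$$

**The estimator.** Let $\hat r$ minimize $\|\tilde y-\tilde Ax\|$ over vectors with at most $(\pi+\delta)N$ nonzero entries and $\|x\|^2\le2N$. With high probability $r$ is feasible, and then $\|\tilde A(\hat r-r)\|\le2\|\tilde y-\tilde Ar\|$.

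Given $r$, the difference $\hat r-r$ lies in one of at most $2^N$ subspaces $\mathbb R^S+\mathbb Rr$. Each has dimension at most $d=(\pi+\delta)N+1$.

Take a $t$-net of the unit sphere in each subspace. On the event that $\|\tilde A\|_{\rm op}$ is bounded, the probability that some unit vector in these subspaces has $\|\tilde Ax\|\le t$ is at most

$$2^N(3/t)^d(ct)^n.$$

This tends to zero for a small constant $t$. The risk is thus at most $c(\varepsilon+\sigma^2)+o(1)$, where the norm constraint controls the exceptional event.

Taking $\sigma\to0$, then $\varepsilon\to0$, then $\delta\to0$ proves the upper bound on $\mathcal E^+$.

### C.2 Lower bound

Suppose that, for some $\sigma>0$ and infinitely many $N$, a method of size $bN^2$ has risk at most $\varepsilon$. We may assume that $\varepsilon$ is small in terms of $\delta$. The argument uses the fact that the summary must work for many supports that the source cannot tell apart.

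**Step 1: a chain of plausible supports.** Let $S$ be the support of $r$. Form $T\subseteq S$ by keeping each element independently with probability $(\alpha'+\delta)/\pi<1$. Then $T$ is independent of $A'$, and $|T|/N\to\alpha'+\delta$. With high probability,

$$\|A'\|_{\rm op}\le c,\qquad A'_TA_T'^\top\succeq c'I.\tag{22}$$

Given $\mathcal D$, and independently of the summary, draw $T_0$ from the conditional law of $T$. For $l=1,\dots,L$, draw $S_l$ from the conditional law of $S$ given $\mathcal D$ and $T=T_{l-1}$. Then thin $S_l$ in the same way to obtain $T_l$. Each triple $(\mathcal D,T_{l-1},S_l)$ has the law of $(\mathcal D,T,S)$.

**Step 2: the chain covers almost all coordinates.** Let $f_i=\mathbb P(i\in S\mid\mathcal D,T)$ and $E=\{f_i\le t\}$, where $0<t<1$. Then $\mathbb P(E,\ i\in S)\le t$.

If $\pi<1$, compare the hypotheses

$$H_0=\{i\notin S\},\qquad H_1=\{i\in S\setminus T,\ |r_i|\le1\}.$$

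Condition on $A'$, on $T$ and on the coefficients outside $T\cup\{i\}$. These have the same law under both hypotheses.

The response $y'$ is then Gaussian with covariance $A'_TA_T'^\top$. Under $H_1$ its mean is shifted by $r_i$ times column $i$. On the event (22), the likelihood ratio has bounded second moment. Cauchy–Schwarz gives

$$\mathbb P(E\mid H_0)\le c\sqrt{\mathbb P(E\mid H_1)}+o(1)\le c\sqrt t+o(1).$$

Thus $\mathbb P(f_i\le t)\le c\sqrt t+o(1)$ in all cases.

Let $v_l=\mathbb P(i\notin S_1\cup\dots\cup S_l)$. The Markov property gives

$$v_l\le(1-t)v_{l-1}+t\,\mathbb P(f_i\le t).$$

We can therefore choose $t$, and then $L$, so that $v_L\le\delta^2$ for large $N$. With probability at least $1-\delta$, the union of the $S_l$ then has at least $(1-\delta)N$ elements.

**Step 3: the summary locates a subspace for each support.** Given $\mathcal D$ and the chain, draw $r_l$ from the conditional law of $r$ given $\mathcal D$ and $S=S_l$. This law is Gaussian. Its covariance is the projection $P_l$ onto $\ker A'\cap\mathbb R^{S_l}$.

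The tuple $(\mathcal D,W,\xi,r_l)$ has the original joint law. So $r_l$ can be estimated with risk at most $\varepsilon$ from the summary and a fresh target dataset for $r_l$.

Append the chain, which has entropy $O(N)$, to both the source data and the summary. Apply Lemma 1 to each $r_l$, and call the resulting matrix $\Sigma_l$. Let $W^*$ collect the summary, the seed, the chain and the $L$ extra variables, drawn conditionally independently. Then

$$I(A';W^*)\le bN^2+o(N^2).\tag{23}$$

The matrices $\Sigma_l$ and $V(\Sigma_l,A)$ are supported on $\mathbb R^{S_l}$, and their difference has rank at most $M$. By Weyl's inequality, $\operatorname{tr}V(\Sigma_l,A)$ is at least the sum of the $|S_l|-M$ smallest eigenvalues of $\Sigma_l$ on $\mathbb R^{S_l}$.

Put $k=\lfloor(\pi-\alpha-\delta)N\rfloor$. With high probability $|S_l|-M\ge k$. In that case, let the rows of $Z_l$ be orthonormal eigenvectors for the $k$ smallest of these eigenvalues. Otherwise put $Z_l=0$.

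Then $Z_l$ is a function of $W^*$, and Lemma 1 gives

$$\mathbb E\|Z_lP_l\|_F^2=\mathbb E\operatorname{tr}Z_l\Sigma_lZ_l^\top\le(\varepsilon+o(1))N.$$

**Step 4: each subspace constrains new columns.** Fix $l$, and abbreviate $Z=Z_l$, $S=S_l$ and $T=T_{l-1}$. Put

$$\Delta=(ZP_l)_S,\qquad U_l=Z_T(A'_T)^+.$$

We have $Z_S=Z_S(A'_S)^+A'_S+\Delta$. On the event (22), $A'_T(A'_T)^+=I$, and therefore

$$U_lA'_S-Z_S=\Delta_T(A'_T)^+A'_S-\Delta.$$

Use Markov's inequality for $\|\Delta\|_F^2$, together with Step 2. With probability at least $1-2\delta$, the following three statements hold, the first two for every $l$.

1. $\|U_lA'_{S_l}-(Z_l)_{S_l}\|_F^2\le c\varepsilon N$.
2. $U_l$ has at least $k'=k-\lceil\delta N\rceil$ singular values that are at least $c'$.
3. The sets $J_l=S_l\setminus(T_0\cup S_1\cup\dots\cup S_{l-1})$ have total size at least $(1-\alpha'-3\delta)N$.

To see the second statement, note that $(Z_l)_{S_l}$ has $k$ singular values equal to one. By the first statement, at most $4c\varepsilon N\le\delta N$ singular values of $U_lA'_{S_l}$ are below $1/2$. The bound on $\|A'\|_{\rm op}$ then gives the claim.

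**Step 5: counting.** We bound the probability of these three statements when $A'$ is independent of $W^*$. Reveal the columns of $A'$ in the order $T_0,J_1,\dots,J_L$. The matrix $U_l$ is known before the columns in $J_l$ are revealed.

Project the first statement onto the leading $k'$ left singular vectors of $U_l$, and keep only the columns in $J_l$. It requires $k'|J_l|$ independent Gaussian variables, each of variance at least $c'^2/N$, to lie in a given ball of squared radius $c\varepsilon N$. The exponential Markov inequality bounds this conditional probability by $\exp(cN^2)\,\varepsilon^{k'|J_l|/2}$.

Multiplying over $l$, the three statements have probability at most

$$\exp\Big(cN^2-\tfrac12k'(1-\alpha'-3\delta)N\log(1/\varepsilon)\Big)$$

under the product law. Under the joint law they have probability at least $1-2\delta$. The data processing inequality and (23) give

$$b\ge\frac{1-2\delta}2\,(\pi-\alpha-2\delta)(1-\alpha'-3\delta)\log\frac1\varepsilon-c.$$

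The constant does not depend on $\sigma$. Letting $b\to\infty$ and then $\delta\to0$ gives the matching lower bound on $\mathcal E^-$. ∎
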